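# Chattering optimal vaccination against epidemics with reinfection risk: a sharp threshold for small seeds and small discount rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Maitra, Hota, Gupta and Hero showed that optimal vaccination in the SIRI model with linear costs has no singular arcs when the reinfection rate $\hat\beta$ exceeds the first-infection rate $\beta$ and three parameter conditions hold. We show that this conclusion can be reversed when the vaccine is protective and costs are discounted.

Let $\alpha$ be the infection rate of vaccinated individuals and $\gamma$ the recovery rate. We assume $\alpha<\gamma<\beta$ and, if $\hat\beta<\beta$, an explicit lower bound on the infection cost. We study a first wave with a small discount rate $\rho>0$, a horizon that is long compared with $1/\rho$, and an initial infected fraction between $\exp(-\rho^{-1/3})$ and an explicit multiple of $\rho^2$.

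In this regime there is a sharp threshold $\hat\beta_c=\beta-\alpha(\beta/\gamma-1)\le\beta$. If $\hat\beta>\hat\beta_c$, every globally optimal vaccination policy switches infinitely often and then follows a singular arc. If $\hat\beta<\hat\beta_c$, every optimal policy is bang-bang with finitely many switches. In particular, in this regime compromised immunity forces chattering for all positive cost weights.

## 1 Introduction

When vaccines are paid for by the dose, the vaccination problem is linear in the control. One then expects an optimal policy to consist of a few campaigns at full capacity. This can fail in two ways. The policy may use an intermediate rate on an interval (a singular arc), or it may switch infinitely often in finite time (chattering).

Much of the literature excludes such behavior. Single-switch results for SIR epidemics go back to [2, 3]. Recent work treats metapopulations with linear costs [4] and minimum-time problems with state-dependent rates [5]. Discounted problems appear in economic epidemiology, where deferring vaccination can be optimal [6]. First-order singular arcs occur when the vaccination rate is charged instead of the number of doses [7].

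The closest work is [1], which studies protection and vaccination in the SIRI model. There, vaccinated individuals join the recovered class and costs are not discounted. Theorem 4.3 of [1] excludes singular vaccination under compromised immunity ($\hat\beta>\beta$) and three further conditions. Its authors propose applying their method to other compartmental models. However, when $\hat\beta>\beta$, their vaccine increases the susceptibility of its recipient. This leads us to ask whether the conclusion survives for a protective vaccine.

We keep both controls and the running cost of [1]. We give vaccinated individuals their own infection rate $\alpha$ and add a discount rate $\rho$. The first three results below assume $\alpha<\gamma<\beta$, a cost condition that is automatic for $\hat\beta\ge\beta$, and the regime (7) of small discount rates, long horizons and small seeds.

1. If $\hat\beta>\hat\beta_c$, every optimal vaccination policy chatters into a singular arc, on which prevalence is asymptotic to an explicit multiple of $\rho^2$ (Theorem 4.7).
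2. If $\hat\beta<\hat\beta_c$, there are no singular arcs and only finitely many switches (Theorem 4.8).
3. If $\hat\beta>\hat\beta_c$, then for fixed $N$, on-off vaccination with at most $N$ switches loses at least $c\rho N^{-4}$ (Proposition 2).

We also show that both changes to the model matter. Under compromised immunity and a cost inequality from [1], neither discounting alone nor a perfect vaccine alone produces chattering (Proposition 1).

Chattering was discovered by Fuller [8]. Its link with second-order singular arcs is classical [9, 10], and it occurs in models of cancer therapy [11]. That theory describes extremals near a singular arc. Our main task is to prove that all global minimizers reach such an arc from initial states far away from it. Lemma 4.6 adapts the energy approach to compact support for higher-order equations [12], together with the standard hole-filling iteration. We know of no earlier proof of optimal chattering vaccination in a homogeneous epidemic model with per-dose costs.

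Sections 2 and 3 introduce the model and the control problem. Section 4 contains the main results, Section 5 evaluates them for the parameters of [1], and Section 6 concludes.

## 2 Controlled SIRI model with a vaccinated class

Let $S,V,I,R$ be the susceptible, vaccinated, infected and recovered fractions. The measurable controls are the unprotected fraction $u\in[u_{\min},1]$ and the vaccination rate $v\in[0,v_{\max}]$, where $u_{\min},v_{\max}>0$. For $\beta,\hat\beta,\gamma>0$ and $\alpha\ge0$, the dynamics are

$$
\begin{aligned}
\dot S&=-\beta uSI-vS, & \dot V&=vS-\alpha uVI,\\
\dot I&=(uG-\gamma)I, & \dot R&=(\gamma-\hat\beta uR)I,
\end{aligned}
\qquad G:=\beta S+\alpha V+\hat\beta R. \tag{1}
$$

We consider a first wave: $I(0)=I_0\in(0,1)$, $S(0)=1-I_0$ and $V(0)=R(0)=0$.

**Remark 1.** If $\alpha=\hat\beta$, merging $V$ and $R$ gives the model of [1]. Different degrees of vaccine-induced and natural protection were considered in [13].

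Put

$$
\delta=\beta-\alpha,\quad m=\alpha+\beta,\quad \nu=(\hat\beta-\beta)(\hat\beta-\alpha),\quad
D=\gamma(\hat\beta-\beta)+\alpha(\beta-\gamma).
$$

Thus $D=\gamma(\hat\beta-\hat\beta_c)$.

**Lemma 2.1.** *Solutions of (1) exist for all $t\ge0$, remain in the unit simplex, and have $S,I>0$. Moreover,*

$$
G=\delta S+\alpha(1-I)+(\hat\beta-\alpha)R=\beta(1-I)-\delta V+(\hat\beta-\beta)R, \tag{2}
$$

$$
\frac{d}{dt}(G+mI)=-\delta vS+IB,\qquad B:=D-\alpha\beta(1-u)-u(\alpha\beta I+\nu R). \tag{3}
$$

*Proof.* The equations preserve nonnegativity and total mass, and $\dot S/S$ and $\dot I/I$ are bounded. This gives the first assertion and (2). Next,

$$\dot G=-\delta vS+I\big[\hat\beta\gamma-u(\beta^2S+\alpha^2V+\hat\beta^2R)\big].$$

Substituting $\beta^2S+\alpha^2V+\hat\beta^2R=mG-\alpha\beta(1-I)+\nu R$ gives (3). ∎

The constant $D$ has a simple meaning. At herd immunity ($G=\gamma$), with no intervention and with $I,R$ small, we have $\dot G\approx DI$. So $D>0$ means that infections erode herd immunity.

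## 3 Optimal control problem

For $c_P,c_V,c_I>0$, $\rho\ge0$ and $T<\infty$, we minimize

$$
J=\int_0^T e^{-\rho t}\big[c_P(1-u)(1-I)+c_VvS+c_II\big]\,dt \tag{4}
$$

subject to (1). The problem of [1] has $\alpha=\hat\beta$ and $\rho=0$.

### 3.1 Existence and structure of optimal control inputs

The states are bounded, and the dynamics and running cost are affine in controls that range over a rectangle. Filippov's theorem therefore gives a minimizer, as in [1, Theorem 3.2]. We write $J^*$ for the minimum.

In the coordinates $(S,\log I,R)$, the current-value Hamiltonian is

$$
H=c_P(1-u)(1-I)+c_VvS+c_II-\lambda_S(\beta uI+v)S+\lambda_I(uG-\gamma)+\lambda_R(\gamma-\hat\beta uR)I.
$$

By Pontryagin's principle, each minimizer has costates that vanish at $T$ and satisfy

$$
\begin{aligned}
\dot\lambda_S&=(\rho+\beta uI)\lambda_S+v(\lambda_S-c_V)-\delta u\lambda_I,\\
\dot\lambda_I&=(\rho+\alpha uI)\lambda_I+I\big[c_P(1-u)-c_I+\beta uS\lambda_S-(\gamma-\hat\beta uR)\lambda_R\big],\\
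\dot\lambda_R&=(\rho+\hat\beta uI)\lambda_R-(\hat\beta-\alpha)u\lambda_I .
\end{aligned}\tag{5}
$$

The switching functions are

$$
\phi_V=S(c_V-\lambda_S),\qquad \phi_P=-c_P(1-I)+G\lambda_I-I(\beta S\lambda_S+\hat\beta R\lambda_R). \tag{6}
$$

We have $v=0$ where $\phi_V>0$, $v=v_{\max}$ where $\phi_V<0$, and $u=1$ where $\phi_P<0$. Vaccination is *singular* on an interval if $\phi_V\equiv0$ there. Statements about controls are understood almost everywhere.

### 3.2 Two cases with simple optimal inputs

**Proposition 1.** *Suppose $\hat\beta\ge\beta$ and $c_P(1-u_{\min})<c_I$.*

*(i) If $\beta\le\alpha\le\hat\beta$, then for every $\rho\ge0$, every optimal control has $v=0$.*

*(ii) If $\alpha=0$ and $\rho=0$, every optimal control has $v=v_{\max}\mathbf 1_{[0,t_0]}$ for some $t_0\in[0,T]$.*

*Proof.* Fix an optimal pair and keep its $u$. The running cost is strictly increasing in $I$. We use the standard comparison principle for cooperative systems, whose Jacobians have nonnegative off-diagonal entries.

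(i) The system is cooperative in $(I,I+R,-S)$, with right-hand side nondecreasing in $v$. Replacing $v$ by $0$ therefore does not increase $I$, and it removes the vaccination cost.

(ii) The system is cooperative in $(I,I+R,-V)$, with right-hand side nonincreasing in $v$. Hence vaccination at full rate reaches the coverage $V(T)$ at some time $t_0\le T$. Stop vaccinating at $t_0$, and mark the resulting trajectory by tildes.

The vaccination cost is unchanged and $\tilde V\ge V$. Comparison in the first two coordinates gives $\tilde I\le I$ and $\tilde I+\tilde R\le I+R$. Optimality forces $\tilde I=I$, so $\tilde G=G$ and, by (1), $\tilde R=R$. Now (2) gives $\tilde V=V$, and hence $\tilde v=v$. ∎

## 4 Existence and non-existence of singular control inputs

**Assumption 4.1.** The rates satisfy $0\le\alpha<\gamma<\beta$. With $k:=c_V/\delta$, the costs satisfy

$$c_0:=c_I-k\gamma\max(\beta-\hat\beta,0)>0.$$

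The first condition says that the disease can invade and that vaccination can produce herd immunity. The second is automatic if $\hat\beta\ge\beta$. Both are assumed throughout this section. Define

$$
S_*=\frac{\gamma-\alpha}{\delta},\qquad y_*=\frac{k}{c_I+kD},\qquad
\kappa=y_*\exp\Big(-\frac{\beta-\gamma+(\gamma-\alpha)\log S_*}{v_{\max}}\Big).
$$

Note that $c_I+kD\ge c_0>0$. We call the data $(\rho,T,I_0)$ *$\varepsilon$-small* if

$$
0<\rho\le\varepsilon,\qquad \rho T\ge1/\varepsilon,\qquad \exp(-\rho^{-1/3})\le I_0\le\kappa\rho^2. \tag{7}
$$

Rates, costs and control bounds are fixed. To prove a statement for small $\varepsilon$, it suffices to take an arbitrary sequence of data and controls with $\varepsilon\to0$, and to prove the statement for the late terms of a subsequence. All limits below refer to such a sequence. Constants are independent of its terms, but may depend on a fixed time window unless stated otherwise.

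### 4.1 Limits of optimal trajectories

We use the time $s=\rho t$, with derivatives denoted by primes, and set

$$
y=\frac I{\rho^2}=y_*e^z,\quad g=\frac{G-\gamma}{\rho},\quad q=g+m\rho y,\quad
p=\frac{1-u}{\rho^2},\quad w=\frac{vS}{\rho^2},\quad \mu=\frac{\lambda_I}\rho .
$$

Equations (1) and (3) become

$$
\begin{aligned}
z'&=g-\rho pG=q-\rho(my+pG), & q'&=-\delta w+yB,\\
V'&=\rho(w-\alpha uVy), & R'&=\rho(\gamma-\hat\beta uR)y.
\end{aligned}\tag{8}
$$

The cost is $J=\rho\int_0^{\rho T}e^{-s}[c_Pp(1-I)+c_Vw+c_Iy]\,ds$. We normalize it as

$$\mathcal J=\frac{J-c_V(1-S_*)}{\rho}-kz(0).$$

Let $K$ have a Lipschitz derivative on $[0,L]$, with $K(0)=-K'(0)=1$ and $K(L)=K'(L)=0$. Then

$$\rho\int Kw=-\int K'V+\rho\alpha\int KuVy.$$

By (2) and (8),

$$\delta V=\beta-\gamma+(\hat\beta-\beta)R-\rho z'-\rho^2(\beta y+pG).$$

Substitute this and integrate the $R$ and $z'$ terms by parts. We obtain

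$$
\begin{aligned}
c_V\int_0^L Kw={}&\frac{c_V(1-S_*)}\rho+kz(0)\\
&+k\int_0^L\Big\{-K''z+Ky\big[\alpha\delta uV+(\hat\beta-\beta)(\gamma-\hat\beta uR)\big]+\rho K'(\beta y+pG)\Big\}.
\end{aligned}\tag{9}
$$

Since $|z|$ grows at most linearly, (9) also holds for $K=e^{-s}$ and $L=\infty$.

**Lemma 4.2 (Upper bound).** *The optimal value $\mathcal J^*$ satisfies $\limsup\mathcal J^*\le k$ if $D>0$. It is bounded above if $D<0$.*

*Proof.* We construct a control on $[0,\infty)$ with $u=1$. The running cost is nonnegative, so (9) gives

$$
\mathcal J^*\le\int_0^\infty e^{-s}\Big\{c_Iy-kz+ky\big[\alpha\delta V+(\hat\beta-\beta)(\gamma-\hat\beta R)-\rho\beta\big]\Big\}ds. \tag{10}
$$

First use $v=0$ until $I=\kappa\rho^2$. During this phase $\dot I\ge(\beta-\gamma)I/2$ and $R=O(I)$. By (7), it ends at a time $t_a=O(\rho^{-1/3})$.

Next use $v=v_{\max}$ until $G=\gamma$. For bounded $t-t_a$,

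$$G=\alpha+\delta e^{-v_{\max}(t-t_a)}+O(\rho^2).$$

This phase therefore has bounded duration, and it increases $\log I$ by $\log(y_*/\kappa)+o(1)$. It ends with $g=0$ and $z=o(1)$. The first two phases have $s$-length $O(\rho^{2/3})$, with $y=O(1)$ and $|z|=O(\rho^{-1/3})$. They contribute $o(1)$ to (10).

The third phase lasts until $s=\rho^{-1/2}$. While $y\le2y_*$, we have $R=O(\rho^{1/2})$ and $B=D+o(1)$. Also,

$$g'=-\delta w+y(B-m\rho g).$$

If $D>0$, use $w=yB/\delta$. Then $g\equiv0$, $y=y_*+o(1)$, $S=S_*+o(1)$ and $\delta V=\beta-\gamma+o(1)$. The control is admissible, because $0<v=O(\rho^2)$. The braces in (10) converge uniformly to $(c_I+kD)y_*=k$.

If $D<0$, use $w=0$. Then $g\le0$, so $y$ does not increase. Moreover $|g'|\le C$, so the braces are $O(1+s^2)$.

Finally, use $v=0$ for $s\ge\rho^{-1/2}$. Since $y\le\rho^{-2}$ and $|z|\le Cs/\rho$ there, this tail contributes $o(1)$. ∎

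**Lemma 4.3 (Nearly optimal trajectories).** *Let $D\ne0$ and $\sigma\in[0,1]$. Consider controls with $J\le J^*+\sigma\rho$, and fix $L>0$.*

*(i) We have $\int_0^L(y+|z|+p)\,ds=O(1)$. On $[0,L]$, $I+R=O(\rho)$ and $S\ge S_*/2$.*

*(ii) If $D>0$, then*

$$\limsup\int_0^Le^{-s}\big[k(e^z-1-z)+c_Pp\big]ds\le\sigma.$$

*Proof.* We may assume $L>2$. Take $K=e^{-s}$ on $[0,L-2]$ and $K=e^{2-L}(L-s)^2/4$ on $[L-2,L]$. Then

$$0\le K\le e^{-s},\qquad 0\le-K'\le e^{2-s},\qquad \tfrac12e^{-s}\le K''\le e^{2-s}.$$

Since $w\ge0$, (9) yields

$$
\begin{aligned}
\mathcal J\ge\int_0^L\Big\{&e^{-s}[c_Iy+c_Pp(1-I)]-kK''z+k\rho K'(\beta y+pG)\\
&+kKy\big[\alpha\delta uV+(\hat\beta-\beta)(\gamma-\hat\beta uR)\big]\Big\}ds.
\end{aligned}\tag{11}
$$

(i) The term containing $V$ is nonnegative. If $\hat\beta\ge\beta$, the term containing $\hat\beta-\beta$ integrates to $-k(\hat\beta-\beta)\rho^{-1}\int K'R\ge0$. Otherwise it is at least $-k\gamma(\beta-\hat\beta)e^{-s}y$. Since $G\le C(1-I)$, for small $\rho$ we get

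$$\mathcal J\ge\int_0^L\Big\{\tfrac12e^{-s}[c_0y+c_Pp(1-I)]-kK''z\Big\}ds .$$

The integrand is at least $e^{-s}[c(y+|z|+p(1-I))-C]$. Lemma 4.2 therefore bounds the integrals of $y$, $|z|$ and $p(1-I)$. The inequality $(I+R)'\le\beta\rho y$ gives $I+R=O(\rho)$, and so $\int p=O(1)$.

Suppose $S<S_*/2$ somewhere in $[0,L]$. As $S$ decreases, (2) gives $z'\le-c/\rho$ on $[L,L+1]$. This contradicts the bound on $\int_0^{L+1}|z|$.

(ii) By (2),

$$\delta uV=\beta-\gamma-\rho z'+O\big(I+R+(1-u)\big).$$

By (i), the integrals $\int y(I+R)$, $\int y(1-u)=\int pI$ and $\rho\int Kyz'=\rho\int Ky'$ are all $O(\rho)$. Thus (11) becomes

$$\mathcal J\ge\int_0^L\big\{(c_Ie^{-s}+kDK)y-kK''z+c_Pe^{-s}p\big\}ds-O(\rho).$$

On $[0,L-2]$ the integrand equals $e^{-s}[k+k(e^z-1-z)+c_Pp]$. On $[L-2,L]$ it is at least $-Ce^{-s}$. Lemma 4.2 now gives

$$\limsup\int_0^{L-2}e^{-s}\big[k(e^z-1-z)+c_Pp\big]ds\le\sigma+Ce^{-L},$$

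with $C$ independent of $L$. The integrand is nonnegative and $L$ is arbitrarily large, so (ii) follows. ∎

**Lemma 4.4 (Convergence of states and costates).** *Let $D>0$, and consider optimal controls. Along a subsequence, locally uniformly for $s\in(0,\infty)$,*

$$(z,g,S)\to(0,0,S_*),\qquad(\lambda_S,\mu,\lambda_R)\to\big(c_V,\,k,\,k(\hat\beta-\alpha)\big).$$

*Consequently, on each compact subinterval of $(0,\infty)$, eventually $u=1$.*

*Proof.* Lemma 4.3(ii) with $\sigma=0$ gives $z\to0$, $y\to y_*$ and $p\to0$ in $L^1(0,L)$ for every $L$.

Choose $C\ge\sup|B|$, and let $P''=Cy$ with $P(0)=P'(0)=0$. By (8), the function

$$z+\rho\int_0^s(my+pG)-P$$

is concave, with derivative $q-P'$. It converges locally in $L^1$ to $-Cy_*s^2/2$. Concave functions with a continuously differentiable $L^1$ limit converge locally uniformly in the interior, together with their derivatives. Hence $z,q,g\to0$ locally uniformly, and $S\to S_*$ by (2). Integrating the equation for $q$ gives

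$$
\delta\int_{s_1}^{s_2}w\,ds\to Dy_*(s_2-s_1)\qquad(0<s_1<s_2). \tag{12}
$$

In particular, $v/\rho=\rho w/S\to0$ locally in $L^1$.

Let $\Lambda=(\lambda_S,\mu,\lambda_R)$ and $n=1/(1+|\Lambda(1)|)$. Pass to a subsequence on which $(n,n\Lambda(1))$ converges. Its limit is nonzero. The coefficients of the rescaled linear system (5) converge locally in $L^1$. Thus $n\to\bar n$, and $n\Lambda$ converges locally uniformly to a solution of

$$
\begin{aligned}
\bar\lambda_S'&=\bar\lambda_S-\delta\bar\mu,\\
\bar\mu'&=\bar\mu+y_*(-\bar nc_I+\beta S_*\bar\lambda_S-\gamma\bar\lambda_R),\\
\bar\lambda_R'&=\bar\lambda_R-(\hat\beta-\alpha)\bar\mu .
\end{aligned}
$$

If $\bar\lambda_S\ne\bar nc_V$ somewhere, then eventually $v\equiv0$ or $v\equiv v_{\max}$ on a fixed interval. Both contradict (12). Hence $\bar\lambda_S\equiv\bar nc_V$.

The first equation now gives $\bar\mu=\bar nk$. The second shows that $\bar\lambda_R$ is constant, and the third gives $\bar\lambda_R=\bar nk(\hat\beta-\alpha)$. Since the limit is nonzero, $\bar n>0$. This proves the convergence of $\Lambda$. Finally, $\phi_P\to-c_P<0$ by (6). ∎

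### 4.2 Zeros of the vaccination switching function

On an interval where $u=1$, define

$$
\begin{aligned}
\chi_1&=\phi_V,\qquad \chi_2=\mu-k(1+\rho\beta y),\\
\chi_3&=k\big[1/y+\rho m+2\alpha\beta I+\beta(\gamma-\alpha)-\beta(\hat\beta-\alpha)R\big]-c_I-(\gamma-\hat\beta R)\lambda_R,\\
\Omega&=k\big[1/y_*-(1+g)/y-\rho m+2\alpha\beta I(g-1)-\nu R\big].
\end{aligned}
$$

Differentiating with (2), (5) and (8) gives the exact equations

$$
\begin{aligned}
\chi_1'&=\delta S\chi_2+\chi_1,\\
\chi_2'&=y\chi_3+(1+\rho\alpha y)\chi_2-\beta y\chi_1,\\
\chi_3'&=\Omega+\chi_3+(\hat\beta-\alpha)(\gamma-\hat\beta R)\chi_2,\\
\Omega'&=a_1w-a_0,
\end{aligned}\tag{13}
$$

where $a_1=c_V(1/y-2\alpha\beta I)$ and

$$a_0=k\Big[(1-2\alpha\beta Iy)(B-m\rho g)-\frac{g(1+g)}y-2\alpha\beta Ig(g-1)+\rho\nu y(\gamma-\hat\beta R)\Big].$$

The second equation uses $\delta S-\rho g=\gamma-\alpha+\alpha I-(\hat\beta-\alpha)R$. The third uses $D=\gamma(\hat\beta-\alpha)-\beta(\gamma-\alpha)$ and

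$$[(\gamma-\hat\beta R)\lambda_R]'=(\gamma-\hat\beta R)\big(\lambda_R-(\hat\beta-\alpha)\mu\big).$$

As $(z,g,R,\rho)\to0$,

$$a_1\to c_V/y_*,\qquad a_0\to kD. \tag{14}$$

The control first appears in the fourth equation of (13), so singular arcs in this range have order two.

Set $\chi_4=\Omega/(\delta S)$. Then

$$
\delta S\chi_4'=(a_1+\rho\Omega/S)\,w-(a_0-\rho\beta y\Omega). \tag{15}
$$

Change time by $d\tau=\delta S\,ds$, and write $\partial=d/d\tau$. On a compact interval, $\chi=(\chi_1,\dots,\chi_4)$ is Lipschitz and satisfies

$$
\begin{aligned}
|\partial\chi_1-\chi_2|&\le C_0|\chi_1|,\\
|\partial\chi_2-b\chi_3|&\le C_0(|\chi_1|+|\chi_2|),\qquad C_0^{-1}\le b(\tau)\le C_0,\\
|\partial\chi_3-\chi_4|&\le C_0(|\chi_2|+|\chi_3|).
\end{aligned}\tag{16}
$$

Here $b=y/(\delta S)$, and $C_0$ depends only on the rates and on positive upper and lower bounds for $y$ and $S$. The next two lemmas hold for every Lipschitz solution of (16).

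**Lemma 4.5.** *Suppose $\chi_1(\tau_0)=0$.*

*(i) If $\chi(\tau_0)\ne0$, this zero of $\chi_1$ is isolated.*

*(ii) If $\chi(\tau_0)=0$ and $\pm\partial\chi_4\ge c>0$ on one side of $\tau_0$, then $\pm\chi_1>0$ on that side near $\tau_0$.*

*Proof.* Let $r=|\tau-\tau_0|$. If $j$ is the first index with $\chi_j(\tau_0)\ne0$, successive integration shows that $|\chi_1|$ is comparable to $r^{j-1}$. This proves (i).

In (ii), successive integration gives $\chi_3=O(r^2)$, $\chi_2=O(r^3)$ and $\chi_1=O(r^4)$. The errors in (16) therefore contribute $O(r^5)$ to $\chi_1$. Integrating four times gives $\pm\chi_1\ge cr^4/(24C_0)-O(r^5)$. ∎

**Lemma 4.6 (Small solutions vanish exactly).** *There are $\eta_0,C>0$, depending only on $C_0$, with the following property. Suppose that on $[\tau_-,\tau_+]$ we have (16), $|\chi|\le\eta\le\eta_0$, and*

$$\chi_1\,\partial\chi_4\le-|\chi_1|/C_0. \tag{17}$$

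*(i) Then $\chi\equiv0$ on $(\tau_-+C\eta^{2/5},\ \tau_+-C\eta^{2/5})$.*

*(ii) Suppose also that $\chi(\tau_+)=0$, and that $\chi_1$ vanishes identically on no left neighborhood of $\tau_+$. Then the zeros of $\chi_1$ in $[\tau_-,\tau_+)$ are simple and form an infinite sequence increasing to $\tau_+$.*

The constants do not involve an upper bound on $|\partial\chi_4|$. This matters because $w$ can be of order $\rho^{-2}$.

*Proof.* Let $E=\chi_2\chi_3-\chi_1\chi_4+M\chi_1\chi_2$. The terms $\chi_2\chi_4$ cancel in $\partial E$, leaving

$$\partial E\ge\frac{\chi_3^2+|\chi_1|}{C_0}+M\chi_2^2-C(\chi_2^2+|\chi_2\chi_3|)-C(1+M)\eta|\chi_1|.$$

Choose $M$ large and then $\eta_0$ small. This gives $|E|\le1$ and

$$\partial E\ge c\,(|\chi_1|+\chi_2^2+\chi_3^2). \tag{18}$$

(i) Consider a subinterval of length $h\le1$, and put $Q=\int(|\chi_1|+\chi_2^2+\chi_3^2)$ over it. Then $\int|\chi_j|\le(hQ)^{1/2}$ for $j\le3$. Take a smooth weight $\zeta\ge0$ supported in this subinterval, with $\int\zeta=1$ and $|\partial^j\zeta|\le Ch^{-1-j}$ for $j\le2$.

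By (16), the oscillation of $\chi_2$ is at most $C(hQ)^{1/2}$. Integration by parts gives $|\int\zeta\chi_2|\le Ch^{-2}Q$. Hence

$$\|\chi_2\|_\infty\le C\big(h^{-2}Q+(hQ)^{1/2}\big),\qquad \|\chi_1\|_\infty\le Ch^{-1}Q+h\|\chi_2\|_\infty .$$

In $\int\zeta\chi_1\chi_4$, use (16) to replace $\chi_4$ by $\partial\chi_3$, and integrate by parts. This yields

$$
\Big|\int\zeta E\Big|\le C\big(h^{-2}\|\chi_1\|_\infty+h^{-1}\|\chi_2\|_\infty\big)(hQ)^{1/2}\le C\big(h^{-5/2}Q^{3/2}+Q\big). \tag{19}
$$

Suppose $E(\tau)<0$, and take the subinterval $[\tau,\tau+h]$ with $h=|E(\tau)|^{1/5}$. If also $E(\tau+h)<0$, then (18) gives

$$cQ\le|E(\tau)|-|E(\tau+h)|\le h^5.$$

By the monotonicity of $E$ and (19), $|E(\tau+h)|\le CQ$. Together these inequalities give $|E(\tau+h)|\le\vartheta|E(\tau)|$, where $\vartheta<1$ depends only on $C_0$.

Iterate from $\tau_-$. The steps decrease geometrically and have total length at most $C\eta^{2/5}$. Therefore $E\ge0$ after $\tau_-+C\eta^{2/5}$. The same argument backward from $\tau_+$ gives $E\le0$ before $\tau_+-C\eta^{2/5}$. Between these times $E\equiv0$, so $\chi\equiv0$ by (18) and (16).

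(ii) By (18), $E<0$ on $[\tau_-,\tau_+)$. At a zero of $\chi_1$ we have $E=\chi_2\chi_3$, so $\chi_2\ne0$ and the zero is simple. If $\chi_1>0$ on a left neighborhood of $\tau_+$, then (17) and Lemma 4.5(ii) give $\chi_1<0$ near $\tau_+$, a contradiction. The opposite sign is excluded in the same way. Hence the zeros accumulate at $\tau_+$, and only there. ∎

### 4.3 Chattering above the threshold

**Theorem 4.7.** *Suppose Assumption 4.1 holds and $\hat\beta>\hat\beta_c$. For every $L>1$ and $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. For $\varepsilon$-small data, every optimal control has a time $t_\infty\in(0,\eta/\rho)$ such that:*

*(i) On $[t_\infty,L/\rho]$, vaccination is singular, $u=1$, $0<v<v_{\max}$, and*

$$\Big|\frac{I}{\rho^2}-y_*\Big|<\eta,\qquad\Big|\frac{v}{\rho^2}-\frac{Dy_*}{\gamma-\alpha}\Big|<\eta .$$

*(ii) There are times $t_1<t_2<\cdots$ converging to $t_\infty$ such that $v$ alternates between $0$ and $v_{\max}$ on the intervals $(t_j,t_{j+1})$.*

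*Proof.* *Step 1: a singular arc exists.* Fix $\sigma\in(0,1)$. By Lemmas 4.3 and 4.4, on the $s$-interval $[\sigma/2,L+1]$ we eventually have $u=1$, and $(z,g,R,\chi)\to0$ uniformly. Thus (16) holds with a uniform constant.

Where $\chi_1>0$ we have $w=0$, and the right-hand side of (15) tends to $-kD<0$. Where $\chi_1<0$ we have $w=v_{\max}S/\rho^2$, and it tends to $+\infty$. So (17) also holds with a uniform constant. By Lemma 4.6(i), eventually $\chi\equiv0$ on $[\sigma,L]$.

*Step 2: following the arc backward.* Let $s_\infty\ge0$ be the smallest number such that $u=1$ and $\chi_1=0$ on $[s_\infty,L]$. Since $\sigma$ was arbitrary, $s_\infty\to0$. By (13), $\chi=0$ on this interval.

Recall that $I+R=O(\rho)$ on $[0,L]$. As long as $|z|\le1$, the equation $\Omega=0$ reads

$$z'=g=e^z-1+O(\rho).$$

Hence $|z|$ decreases in backward time whenever $C\rho\le|z|\le1$. Since $z(L)\to0$, both $z$ and $g$ tend to zero uniformly on all of $[s_\infty,L]$. On the other hand, $g(0)\to\infty$. Therefore $s_\infty>0$.

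On the arc, (13) and (14) give $w=a_0/a_1\to Dy_*/\delta$, and (2) gives $S\to S_*$. This proves (i) with $t_\infty=s_\infty/\rho$.

*Step 3: entry into the arc.* At $s_\infty$, the equations $\chi_1=\chi_2=\chi_3=0$ bound $\lambda_S$, $\mu$ and $\lambda_R$. So $\phi_P(s_\infty)=-c_P+O(\rho)<0$.

By continuity, $u=1$ and the hypotheses of Lemma 4.6 hold on a short interval ending at $s_\infty$. By the minimality of $s_\infty$, the function $\chi_1$ vanishes identically on no such interval. Lemma 4.6(ii) proves (ii). ∎

**Remark 2.** If $\alpha<\gamma<\beta<\hat\beta$, the theorem applies to all positive cost weights and all control bounds. This includes those satisfying the assumptions of [1, Theorem 4.3].

**Remark 3.** Chattering also occurs with both $|\alpha-\hat\beta|$ and $\rho$ arbitrarily small. Take $\beta>\gamma$, $c_I\ge\gamma c_V$, $\hat\beta=\gamma+r$ and $\alpha=\gamma-r^2$. For small $r>0$, Assumption 4.1 holds and $D=\gamma r-(\beta-\gamma)r^2>0$. The required $\varepsilon$ depends on $r$.

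### 4.4 Non-singularity below the threshold

**Theorem 4.8.** *Suppose Assumption 4.1 holds and $\hat\beta<\hat\beta_c$. There is $\varepsilon>0$ such that, for $\varepsilon$-small data, every optimal control has $u\equiv1$, and $\phi_V$ has finitely many zeros in $[0,T]$. In particular, vaccination is bang-bang with finitely many switches.*

*Proof.* *Step 1: the infection decays.* While $R$ is below a small fixed constant, (3) and (8) give $q'\le-|D|y/2$. By Lemma 4.3(i), on each fixed window $q$ is decreasing, and increments of $z$ equal $\int q+O(\rho)$.

The same lemma provides points $s_1\in[0,1]$ and $s_2\in[2,3]$ at which $|z|\le C_1$. Hence $q(s_2)\le2C_1+1$. Let $L>3$, and suppose $q(L)\ge-1/L$. Then $z\ge-C_1-2$ on $[s_2,L]$, and

$$q(L)\le2C_1+1-\tfrac12|D|y_*e^{-C_1-2}(L-3).$$

This is a contradiction for a sufficiently large fixed $L$. For that $L$ we therefore have $q(L)<-1/L$. Since $z'\le q$, we also have $z(L)\le C_1+(2C_1+1)L$.

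After time $L$, and while $R$ stays small, $z'\le-1/L$. This keeps $\int y$ bounded, and so keeps $R=O(\rho)$. By continuation, on all of $[0,\rho T]$,

$$I+R=O(\rho),\qquad\int_s^{\rho T}y\le Ce^{-s/L}. \tag{20}$$

*Step 2: the costates are bounded.* Put $Y=|\lambda_S|+|\lambda_R|+(\delta+|\hat\beta-\alpha|)|\mu|$. Since $v>0$ only where $\lambda_S\ge c_V$, (5) gives

$$|\lambda_S|'\ge-\delta|\mu|,\qquad|\lambda_R|'\ge-|\hat\beta-\alpha||\mu|,\qquad|\mu|'\ge|\mu|-Cy(1+Y).$$

Thus $Y'\ge-Cy(1+Y)$. From $Y(\rho T)=0$ and (20), we get $\log(1+Y(s))\le Ce^{-s/L}$.

Consequently $\phi_P=-c_P+O(\rho)$ everywhere, and $u\equiv1$. Also, $\lambda_S<c_V$ after a fixed time $L'$, so $v=0$ from then on. Since $S(L')\ge S_*/2$,

$$\int_0^Tv\,dt\le\log(2/S_*). \tag{21}$$

*Step 3: a relation between two costates.* By (21), the set $\{\lambda_S>c_V\}$ has $s$-measure $O(\rho)$. On this set $\lambda_S'\ge-C$. Since $\lambda_S(\rho T)=0$, it follows that $\lambda_S\le c_V+O(\rho)$ everywhere.

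The function $\Delta=\delta\lambda_R-(\hat\beta-\alpha)\lambda_S$ satisfies

$$\Delta'-\Delta=O(\rho y)-(\hat\beta-\alpha)\frac v\rho(\lambda_S-c_V).$$

By (20) and (21), the right-hand side has $L^1$ norm $O(\rho)$. Integrating backward from $\Delta(\rho T)=0$ gives $\Delta=O(\rho)$.

*Step 4: all zeros are isolated.* By Lemma 4.5(i), we need only consider a point where $\chi=0$. There $\lambda_S=c_V$, so Step 3 gives $\lambda_R=k(\hat\beta-\alpha)+O(\rho)$. The equation $\chi_3=0$ then gives $y=y_*+O(\rho)$, and $\Omega=0$ gives $g=O(\rho)$.

Since $D<0$, (14) and (15) show that $\partial\chi_4\ge c>0$ near this point, for every $w\ge0$. By Lemma 4.5(ii), the zero is isolated. The zero set of $\phi_V$ is compact, so it is finite. ∎

### 4.5 Practical implications

A chattering policy cannot be implemented exactly. The next result gives a lower bound on the price of using a fixed number of campaigns instead.

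**Proposition 2.** *Suppose Assumption 4.1 holds and $\hat\beta>\hat\beta_c$. There is $c>0$ such that every $N\ge1$ admits an $\varepsilon>0$ with the following property. For $\varepsilon$-small data, any control whose vaccination input takes only the values $0$ and $v_{\max}$, with at most $N$ switches, satisfies*

$$J\ge J^*+c\rho N^{-4}.$$

*Proof.* Consider a sequence of such controls with $J\le J^*+\sigma\rho$, where $\sigma\le1$. By Lemma 4.3(i), $S(2)\ge S_*/2$. Thus vaccination is active on a subset of $[1,2]$ of $s$-measure $O(\rho)$. It follows that $[1,2]$ contains at least $N+1$ disjoint intervals of length $h=1/(4N+4)$ on which $v=0$.

On each of them, (8) gives

$$z'=q+O(\rho)(y+p),\qquad q'=Dy+O(\rho)(y+p).$$

With a weight $\zeta$ as in Lemma 4.6,

$$\int\zeta''z=D\int\zeta y+o(1)\ge Dy_*\Big(1-\int\zeta|z|\Big)+o(1).$$

Hence $\int|z|\ge c_1h^3$ over the interval. Now $e^z-1-z\ge f(|z|)$, where $f(r)=e^{-r}-1+r$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives $\int(e^z-1-z)\ge c_2h^5$.

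Summing over the intervals and applying Lemma 4.3(ii), we obtain $\sigma\ge c_3N^{-4}$. The constants $c_1,c_2,c_3$ do not depend on $N$, so any $c<\min(1,c_3)$ works. ∎

The singular arc also has a direct interpretation. Discounting rewards postponing doses, which produces the term $-kz$ in (9). Balancing this reward against the cost of infection selects the prevalence $y_*\rho^2$. If infections erode herd immunity, holding that prevalence requires vaccination at a small positive rate. Below the threshold the required rate would be negative, so it is not admissible.

## 5 Numerical illustration

The table evaluates our formulas for the three parameter sets in [1, Table 1], with $v_{\max}=0.9$. These values are not simulations. The last column applies to $\varepsilon$-small data.

| Case | $(c_V,c_I,\beta,\hat\beta,\gamma)$ | $\alpha$ | $D$ | $\kappa$ | Limit of $I/\rho^2$ on the arc | Optimal vaccination |
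|---|---|---|---|---|---|---|
| 1 | $(2,7,1,2.5,0.38)$ | 0 | 0.57 | 0.186 | 0.246 | chatters |
| 2 | $(2,5,1,2,0.1)$ | 0 | 0.1 | 0.183 | 0.385 | chatters |
| 3 | $(3,5,3,2,0.1)$ | 0.05 | 0.045 | 0.010 | 0.202 | chatters |
| 3 | $(3,5,3,2,0.1)$ | 0 | −0.1 | 0.012 | no arc | finitely many switches |

Cases 1 and 2 are those used in [1] to illustrate the absence of singular arcs. In Case 3, the threshold is crossed at $\alpha=1/29$.

## 6 Conclusions and future work

The non-singularity theorem of [1] does not extend to protective vaccines with discounted costs, however small the positive discount rate. Under Assumption 4.1 and in the regime (7), the sign of $\hat\beta-\hat\beta_c$ decides whether all optimal policies chatter or none do. For a perfect vaccine, the chattering condition is exactly the compromised-immunity condition $\hat\beta>\beta$.

Our proofs do not give an explicit value of $\varepsilon$. They do not cover $\hat\beta=\hat\beta_c$ or seeds outside (7), and they do not describe how the singular arc ends. A natural next step is to find the largest seed for which chattering persists.
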